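# From Shared Clocks to Self-Synchronization: A Rule of Three for Physical Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that observe one physical event fluctuate together, and this separates the event from a twin recorded under the same condition. The existing guarantee compares the streams at the same instants, so it needs a shared clock. We ask what remains when every sensor silently drops a constant fraction of its frames and the streams drift apart without bound. The answer is a rule of three. Split the modalities into the finest classes such that any three classes are independent. For any number of modalities, any stationary rapidly mixing dynamics and any drop rates below one, the unsynchronized recordings determine these classes and the entire joint law within each class, up to constant offsets. Two laws that differ in this respect can be told apart with error decaying faster than every power of the window length. The rule is sharp: for memoryless frames, sufficiently weak coupling between classes cannot be reliably detected even from infinite recordings. With at most three modalities, a shared clock therefore adds nothing to identifiability except the offsets. With four, it can be indispensable.

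## 1 Introduction

A probe sliding over a surface produces sound and vibration, and both come from the same contacts. Zhu et al. [1] use this to tell an event from its *twin*, a second execution under the same condition. They show that time-pooled embeddings lose the distinction. Comparing centered trajectories frame by frame recovers it, with error $O(1/T)$ on a window of length $T$, whenever the *event gap* is positive. This gap is the part of the cross-modal correlation that a twin does not reproduce.

The comparison depends heavily on a shared clock. In their ablation, a shift of one 40 ms frame lowers audio–haptic Recall@1 from 58.2% to 32.3%. A fixed shift can be searched for, but frames lost without a timestamp are more serious. The lag between two streams then performs a random walk, and almost no frames with equal index were taken at the same instant. Each further sensor adds another walk. This leaves a basic question open:

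***Does the identity of an event reside in the signals, or does it need the clock that ties them together?***

We show that the answer depends on how many clocks a dependence involves. Any dependence between two streams, however weak, lets them synchronize themselves. So does any dependence among three streams, even if every pair is independent. A synchronized group then acts as one sensor, which can expose further dependence and start a cascade. The cascade stops when every remaining interaction involves at least four groups, and such interactions can be lost.

Our contributions are:

- We prove that unsynchronized recordings identify the full joint law of every class formed by this cascade, up to constant offsets (Theorem 1). The frames may have memory, and the twin may share an external drive with the event.
- We prove a converse for memoryless laws: weak coupling between classes is not reliably detectable by any method (Theorem 2).
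- We give a constructive procedure, *lock and merge*, that attains the positive result with superpolynomially small error.

## 2 Related Work

**Temporal and higher-order alignment.** Offset search [2] and soft dynamic time warping [3] are standard responses to unknown timing. Zhu et al. compare both with their time-locked score, and their theory assumes a shared clock [1]. Symile [4] targets dependence among modalities that pairwise objectives miss. We determine which such dependence is guaranteed to survive the loss of synchronization.

**Deletion channels.** The closest rigorous results concern two streams with independent symbols. Jeong and Pernice [5] distinguish a random subsequence of a uniform binary string from an independent string, with exponentially small error at every deletion probability. Later work finds the order of the information rate at high deletion probability, including with memoryless noise [6]. We allow memory, any number of streams, and dependence under both hypotheses. Aligning first and measuring further along the string is an idea from trace reconstruction [7]. The change of variable in Lemma 3 also appears there [8], and is related to alias-free sampling [9]. Lemma 2 adapts the principle that higher autocorrelations determine a signal up to translation [10].

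**Directed polymers.** Hwa and Lässig [11] described the alignment of $d$ sequences as a directed path in $d-1$ transverse dimensions. For polymers in independent environments, transverse dimension two is known to be critical. Our converse uses the second-moment method of that field [12]. Our score adapts Lacoin's quadratic statistic for the critical dimension [13], with harmonic weights as in path detection [14]. Those theorems do not apply directly here, because each frame is shared by many lattice sites and the frames have memory. To our knowledge, the identification theorem and the cascade are new.

## 3 Three Clocks Lock, Four Can Drift Apart

### 3.1 Trajectories Stall Without the Clock

Let $\mathcal M$ be a finite set of modalities. At time $t\in\mathbb Z$, modality $m$ has a frame $V_t^m$ in a standard Borel space. The process $V$ has a stationary law $\lambda$, with marginal $\lambda_A$ on $A\subseteq\mathcal M$.

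A quantity is *negligible* in $n$ if it is $O(n^{-k})$ for every $k$. Let $\beta(n)$ be the total variation distance between the joint law of $(V_t)_{t\le0}$ and $(V_t)_{t\ge n}$ and the product of their laws. We call $\lambda$ *rapidly mixing* if $\beta(n)$ is negligible. Examples include finitely dependent processes and hidden Markov models over finite irreducible aperiodic chains (see [15]).

Sensor $m$ keeps each frame at times $t\ge1$ with a known probability $p_m\in(0,1)$, independently of everything else. It delivers the kept frames in order, without their times. We write $P_\lambda$ for the law of these infinite recordings.

One modality is the candidate and the others form the query. The *event law* $\lambda$ describes a query and candidate from the same event. The *twin law* $\lambda'$ describes that query with the candidate from a twin. The *event accuracy* of a score is the probability that it ranks the true candidate strictly above the twin.

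**Proposition 1 (Trajectories stall).** *Let two modalities have uniform $\pm1$ frames with correlation $\rho\in(0,1]$, independent over time. Let both keep probabilities equal $p<1$, and let the twin be independent of the event. Then the event accuracy of the cosine between the centered delivered sequences stays bounded away from $1$ as $T\to\infty$.*

All proofs are in Supp. A.

### 3.2 The Event Carries Its Own Clock

Call two laws *separable* if there are tests between them, using the first $T$ delivered frames of each sensor, whose two error probabilities are negligible in $T$. Used as a score, such a test has event accuracy $1$ up to a negligible error.

One obstruction is immediate. For $s\in\mathbb Z^{\mathcal M}$, the *shift* $\lambda_s$ is the law of $(V^m_{t+s_m})$. By stationarity we may take all $s_m\ge0$. With positive probability each sensor $m$ drops its first $s_m$ frames. Applying this in both directions gives a constant $C$ with

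$$C^{-1}P_\lambda\le P_{\lambda_s}\le CP_\lambda .\tag{1}$$

So shifts are never separable.

Call a partition of $\mathcal M$ *three-wise independent* if any two or three of its parts are mutually independent as processes. There is a unique finest such partition $\Pi(\lambda)$, whose parts we call *classes*. It is obtained from the singletons by repeating two moves for as long as possible:

1. Merge two dependent groups.
2. Merge three groups that are pairwise independent but jointly dependent.

**Theorem 1 (Rule of three).** *Let $\lambda$ and $\lambda'$ be rapidly mixing, with any number of modalities and any keep probabilities. If they are not separable, then $\Pi(\lambda)=\Pi(\lambda')$, and some shift of $\lambda'$ has the same marginal as $\lambda$ on every class.*

A law with at most three classes is the product of its class marginals. Together with (1), this gives an exact criterion.

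**Corollary 1 (The clock supplies only offsets).** *Suppose there are at most three modalities or, more generally, that $\lambda$ has at most three classes. Then rapidly mixing laws $\lambda$ and $\lambda'$ are separable if and only if $\lambda'$ is not a shift of $\lambda$.*

In particular, suppose a pair of modalities has a positive event gap and the twin's cross-correlation peaks at lag zero, as reported for audio and vibration in [1]. No shift of the twin law then reaches the event's correlation. Under rapid mixing, the event remains identifiable even if both sensors lose 99% of their frames.

### 3.3 Weak Coupling Between Classes Is Lost

Call $\lambda$ *memoryless* if the vectors $V_t$ are independent over $t$. Let $\lambda^0$ be the product of its class marginals. Let $\chi(\lambda)$ be the $\chi^2$-divergence of the law of $V_0$ under $\lambda$ from its law under $\lambda^0$.

**Theorem 2 (Four clocks hide weak coupling).** *There is a constant $\Gamma$, depending only on $(p_m)_{m\in\mathcal M}$, such that every memoryless law with $\Gamma\chi(\lambda)<1$ satisfies*

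$$\chi^2(P_\lambda\,\|\,P_{\lambda^0})\le\Gamma\chi(\lambda).$$

*Two such laws are separable if and only if their classes or their class marginals differ.*

**Example.** Give four $\pm1$ modalities the memoryless frame law

$$\tfrac1{16}\,(1+\delta\,v_1v_2+\varepsilon\,v_1v_2v_3v_4),$$

with $\varepsilon\ne0$ small. Let modality 4 be the candidate and let the twin be independent, so that the twin law has $\varepsilon=0$. A shared clock always separates the two laws.

Without the clock and with $\delta=0$, the classes are singletons. Theorem 2 then limits every score to event accuracy $\frac12+O(|\varepsilon|)$ at every window length. With any $\delta\ne0$, modalities 1 and 2 merge, and then $\{1,2\},\{3\},\{4\}$ merge. The best accuracy now tends to $1$. Thus a correlation that is identical under both laws, and does not involve the candidate, can decide whether the event is identifiable.

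## 4 Lock and Merge: From Streams to Classes

**Why three.** After $n$ frames, each of $d-1$ relative lags is uncertain by about $\sqrt n$. A true coincidence therefore hides among about $n^{(d-1)/2}$ index tuples. The squared signal-to-noise ratios add up to $\sum_n n^{-(d-1)/2}$, which diverges exactly for $d\le3$. This count is only a guide, since it presumes a known starting lag and a known feature that carries the dependence.

**Locks.** Given start times $t=(t_m)_{m\in A}$, a *clip of length $n$* consists of the first $n$ frames kept by each sensor $m\in A$ after time $t_m$. Write $\operatorname{diam}t=\max_m t_m-\min_m t_m$.

A *lock* of $A$ is an integer $C_*\ge2$ together with tests $J_r$ on clips of length $C_*r$. The test $J_r$ must accept when $\operatorname{diam}t\le r$ and reject when $\operatorname{diam}t\ge C_*r$, with error negligible in $r$ uniformly in $t$. A single sensor has the lock that always accepts.

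**The score.** Take $d\in\{2,3\}$ groups, each with a designated *lead* sensor. Suppose group $j$ attaches a centered number $a^j(n)$ to the $n$-th frame of its lead. For $i\in\mathbb Z^d$ put $Z(i)=\prod_j a^j(i_j)$. For a scale $N$, set

$$H=\sum_{N^{3/4}\le n\le N}\frac1n,\qquad \omega=H^{1/8},$$

$$\psi(u)=\frac{\mathbf 1\{N^{3/4}\le u_1\le N,\ \max_j|u_j-u_1|\le\omega\sqrt{u_1}\}}{Hu_1},$$

$$I=\{i:\ 2N<i_1\le3N,\ \max_j|i_j-i_1|\le\omega\sqrt N\},$$

and define

$$R(i)=\sum_u\psi(u)Z(i-u),\qquad Q_N=\frac1N\sum_{i\in I}Z(i)R(i).\tag{2}$$

The factor $R(i)$ uses the past to judge whether the frames $i$ are simultaneous. The factor $Z(i)$ checks that judgment on fresh data.

**Merging.** We use the locks of the groups to build numbers $a^j$ for which $Q_N$ has a positive limit. We then amplify the resulting test into a lock of their union. Once a class is locked, its law can be read off.

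## 5 Conclusion

Under independent frame loss, time-locked trajectories can stall just as pooled points do. The information they use nevertheless survives within every class, because dependence among at most three groups synchronizes those groups. For rapidly mixing laws, a shared clock can be needed for identification only to fix constant offsets or to reveal interactions among four or more classes.

---

# Supplementary Material

## A Proofs

Sections A.1 and A.2 give the preliminaries. Section A.3 finds statistics that determine a law, and Sections A.4–A.6 show how to measure them without a clock. Sections A.7 and A.8 prove the two theorems.

### A.1 Setting and notation

The observer may discard further frames at random. In proving Theorem 1 we therefore assume a common keep probability $p$.

Let $B_t^m$, $t\in\mathbb Z$, be the keep indicators, let $W=(V,B)$, and let $S$ be the time shift. The process $W$ has the same mixing coefficients as $V$. The *gaps* between kept frames are independent geometric variables of mean $1/p$, and we control their sums by Chernoff bounds. Shifts and products of rapidly mixing laws are rapidly mixing. Constants $C,c$ may change from line to line.

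We use three standard facts.

- **(D) Decoupling.** Suppose two sets of times, each a union of at most $k$ intervals, are at distance at least $n$. The restrictions of $W$ to them are then within $4k\beta(n)$ of independent in total variation. This follows by applying the definition of $\beta$ at each alternation between the sets. The same holds for $V$ given $B$.
- **(R) Renewal.** Given $B^m_t=1$, the views of $W$ from the successive kept frames of sensor $m$ form a stationary ergodic sequence, since they come from an induced map of a mixing system.
- **(C) Cumulants.** A joint moment is the sum, over partitions of its factors, of products of joint cumulants. A joint cumulant vanishes if its arguments split into two independent families. In orders two and three, cumulants are central moments.

A *feature* is a bounded sequence $a_t=a(S^tW)$ with the following property. For each $n$, there is a function of $W$ on $[t-n,t+n]$, with the same bound, that equals $a_t$ except with probability $\epsilon(n)$, where $\epsilon$ is negligible. We call this function the *$n$-local version*.

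**Lemma 1 (Cumulants decay).** *Let $a^1,\dots,a^k$ be features, $t\in\mathbb Z^k$, $q\ge1$ an integer, and $n=\lfloor\operatorname{diam}t/(3k)\rfloor$. Both $|\operatorname{cum}(a^1_{t_1},\dots,a^k_{t_k})|$ and the $L^q$ norm of the conditional cumulant given $B$ are at most*

$$C_k\prod_j\|a^j\|_\infty\,(\epsilon(n)+\beta(n))^{1/q}.$$

*Moreover, every feature satisfies $\mathbb E|\sum_{t=1}^T(a_t-\mathbb Ea_t)|^{2q}=O(T^q)$.*

*Proof.* Normalize the bounds to $1$. The times split into two sets at distance at least $3n$. Passing to $n$-local versions changes the conditional cumulant by at most $C_k\Pr(\text{some version differs}\mid B)$. This probability has $L^q$ norm at most $(k\epsilon(n))^{1/q}$. The cumulant of the local versions is $O(\beta(n))$ by (D) and (C). The unconditional case is the same. Cumulants are therefore summable, and (C) gives the moment bound. ∎

### A.2 Proposition 1 and the existence of classes

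*Proof of Proposition 1.* Let $X,Y,Y'$ be the delivered query, true candidate and twin. Let $L$ count the indices $i\le T$ at which $X_i$ and $Y_i$ were taken simultaneously. It counts the visits to zero of a nondegenerate random walk, so $\mathbb EL^2=O(T)$.

Given the clocks, for $i<j$ the product $X_iY_iX_jY_j$ has mean zero unless both indices are simultaneous. Indeed, the crossed pairing would violate the order of the frames. Hence $\mathbb E(\sum_{i\le T} X_iY_i)^2\le T+\mathbb EL^2=O(T)$.

The sum $\sum_{i\le T} X_iY'_i$ is a simple random walk independent of $(X,Y)$. It thus exceeds $\sum_{i\le T} X_iY_i+\sqrt T$ with probability bounded below for large $T$. Each cosine, multiplied by $T$, differs from the corresponding sum by $O_P(1)$. ∎

*The classes.* The merging process ends in a three-wise independent partition. Let $\Pi'$ be any three-wise independent partition. We show by induction that every group formed lies inside a part of $\Pi'$.

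Two dependent groups must lie in the same part. If three pairwise independent groups do not all lie in one part, one of them lies in a part containing neither of the others. It is then independent of the other two jointly, so the three are mutually independent and are not merged. The final partition therefore refines $\Pi'$, whatever the order of the merges. ∎

### A.3 Long-run cumulants determine the law

For features $a^m$ indexed by $m\in U$, define the *long-run cumulant*

$$K_\lambda(a^m:m\in U)=\sum_s\operatorname{cum}(a^m_{s_m}:m\in U).$$

Here and below, $s$ ranges over $\mathbb Z^U$ with one coordinate fixed at $0$. The sum converges absolutely by Lemma 1. For $|U|=1$ it is the mean.

A *monomial* is a product $\prod_{m\in U}F_m$, where each $F_m$ is a finite product of bounded functions of single frames of modality $m$. Monomials span an algebra $\mathcal A$. Let $\nu^\pi$ denote the product of the marginals of $\nu$ on the parts of a partition $\pi$ of $U$. The long-run cumulant of the factors $F_m$ extends linearly to $\mathcal A$ as

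$$K_\nu(g)=\sum_s\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mathbb E_{\nu_s^\pi}g .\tag{3}$$

Call a law on $U$ *indecomposable* if $U$ has no split into two nonempty independent parts.

**Lemma 2.** *Let $\lambda,\lambda'$ be rapidly mixing laws on $U$, with $\lambda$ indecomposable. Then $K_\lambda$ is not identically zero on $\mathcal A$. If $K_\lambda=K_{\lambda'}$ on $\mathcal A$, then $\lambda'$ is a shift of $\lambda$.*

*Proof.* The case $|U|=1$ is immediate, so let $|U|\ge2$.

*Step 1 (a witness for each split).* For each split $U=U_1\sqcup U_2$, choose monomials $F$ on $U_1$ and $G$ on $U_2$ with $\operatorname{Cov}_\lambda(F,G)\ne0$. For large fixed $n$, the *witness* $g=(F-F\circ S^n)G$ has $\mathbb E_\lambda g\neq0$, by mixing. Its mean is zero under every stationary law that makes $U_1$ and $U_2$ independent. For rapidly mixing $\nu$, the mean $\mathbb E_{\nu_s}g$ is negligible in the distance between $\{s_m:m\in U_1\}$ and $\{s_m:m\in U_2\}$, by (D).

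*Step 2 (distant copies).* Let $g_1,\dots,g_L\in\mathcal A$ be a list containing each witness at least $2|U|^2$ times. Put $g^{(k)}=\prod_i g_i\circ S^{k2^i}$. We claim that, for every rapidly mixing $\nu$,

$$\lim_{k\to\infty}K_\nu(g^{(k)})=\sum_s\prod_i\mathbb E_{\nu_s}g_i .\tag{4}$$

The right side converges absolutely, by Step 1 applied to the split at the widest gap of $s$. On the left, the terms with $\operatorname{diam}s>k^2$ have negligible total by Lemma 1. Only polynomially many terms remain.

Copy $i$ reads modality $m$ near time $k2^i+s_m$. Call it *crowded* if $|k(2^i-2^{i'})+s_m-s_{m'}|\le k/4$ for some $i'\ne i$ and some $m,m'$. The differences $2^i-2^{i'}$ are distinct integers, so at most $|U|^2$ copies are crowded. Every witness thus has an uncrowded copy. By (D), an uncrowded copy factors out of $\mathbb E_{\nu_s^\pi}g^{(k)}$ with negligible error.

If $\pi$ has several parts, the witness of a split coarser than $\pi$ contributes the factor zero. If $\pi$ has one part and $\operatorname{diam}s>k/4$, the witness of the widest gap contributes a negligible factor. In the remaining case no copy is crowded, and all copies factor. This proves (4).

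*Step 3 (a moment problem).* Let $w_\nu(s)=\prod_g(\mathbb E_{\nu_s}g)^{2|U|^2}\ge0$, the product being over the witnesses. Since $w_\lambda(0)>0$, (4) shows that $K_\lambda\not\equiv0$.

Choose countably many monomials $f_n$, bounded by $1$, whose means determine a law. Put $\iota(\nu)=(\mathbb E_\nu f_n)_n\in[-1,1]^{\mathbb N}$. If $K_\lambda=K_{\lambda'}$, then by (4) the finite measures

$$\sum_s w_\lambda(s)\,\delta_{\iota(\lambda_s)}\qquad\text{and}\qquad\sum_s w_{\lambda'}(s)\,\delta_{\iota(\lambda'_s)}$$

have the same moments. They are equal by the Stone–Weierstrass theorem. The first has an atom at $\iota(\lambda)$, so $\lambda=\lambda'_s$ for some $s$. ∎

Monomials refer to true times, which the observer does not know. A *probe* of sensor $m$ is a feature $h^m_t$ equal to $B^m_t$ times a bounded function of a fixed number of the frames kept from time $t$ on. Probes of distinct sensors are independent given $V$. Their joint moments, and hence their joint cumulants, are therefore those of the variables $\mathbb E[h^m_t\mid V]$.

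**Lemma 3 (Undoing the drops).** *For each monomial $F$ on $U$, there is a sequence of choices of probes along which $p^{-|U|}K_\nu(h^m:m\in U)\to K_\nu(F)$ for every rapidly mixing $\nu$.*

*Proof.* A gap has generating function $\phi(z)=pz/(1-(1-p)z)$, with inverse $u\mapsto u/(p+(1-p)u)$. Fix $1<\rho<1/(1-p)$. The image of $\{|z|\le\rho\}$ under $\phi$ is a compact disc that avoids the pole of the inverse. For each $\delta>0$ there is thus a real polynomial $P(u)=\sum_{n\ge1}P_nu^n$ with $|P(\phi(z))-z|\le\delta$ on $|z|\le\rho$. By Cauchy's estimate, the coefficients $c_l$ of $P\circ\phi$ satisfy $|c_l-\mathbf 1\{l=1\}|\le\delta\rho^{-l}$.

Translating one factor does not change $K_\nu$, so write $F_m=\prod_{j=0}^kf_j(V^m_j)$. With $Y_0,Y_1,\dots$ the frames kept from time $0$ on, take

$$h_0^m=B_0^m\sum_{n_1,\dots,n_k}P_{n_1}\cdots P_{n_k}\prod_{j=0}^kf_j(Y_{n_1+\dots+n_j}).$$

Independence of the gaps gives

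$$\mathbb E[h^m_0\mid V]=p\sum_{l_1,\dots,l_k\ge1}c_{l_1}\cdots c_{l_k}\prod_{j=0}^kf_j(V^m_{l_1+\dots+l_j}).$$

By Lemma 1, long-run cumulants of these products grow at most polynomially in the $l_j$. Multilinearity and dominated convergence give the claim as $\delta\to0$. ∎

### A.4 The score for two or three clocks

**Assumptions.** Let $A_1,\dots,A_d$ be disjoint groups, with $d\in\{2,3\}$. If $d=3$, assume they are pairwise independent. Let $a^j$ be a feature of mean zero that depends only on the frames and indicators of $A_j$, and that vanishes when the lead of $A_j$ drops the frame.

Fix start times $t_j$ and condition on lead $j$ keeping frame $t_j$. This conditioning has probability $p^d$ and does not affect clips that start after these times. Number the kept frames of lead $j$ by $\mathbb Z$, giving $t_j$ the number $0$. Let $a^j(n)$ be the feature at frame number $n$. Define

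$$\bar Z(i)=\operatorname{cum}(a^1(i_1),\dots,a^d(i_d)\mid B),\qquad \gamma=p^{-1}K_\lambda(a^1,\dots,a^d).$$

Let $\Lambda^j(n)$ be the sum of the absolute values of all conditional cumulants of orders $2$ to $6$ whose first argument is $a^j(n)$ and whose other arguments are among $a^1,\dots,a^d$ at arbitrary times. By Lemma 1 and (R), every moment of $\Lambda^j(n)$ is bounded uniformly in $n$ and in the starts.

**Lemma 4.** *We have $\mathbb E[Z(i)-\bar Z(i)]=0$. For finitely supported deterministic weights $c$, uniformly in the starts,*

$$\mathbb E\Big|\sum_ic(i)\,(Z(i)-\bar Z(i))\Big|^2\le C\sum_ic(i)^2.$$

*Proof.* *Step 1 (one group).* By (R), the sequence $a^j(n)$ is stationary and centered. To bound $\operatorname{Cov}(a^j(0),a^j(n))$, pass to $\lfloor n/3\rfloor$-local versions. Given the lead's gaps, these are nearly independent by (D). By stationarity, their conditional means depend on disjoint sets of gaps. So the covariance is negligible in $n$, and the covariance matrix is a bounded operator on $\ell^2$.

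Write $a^j=\mu^j+\tilde a^j$ with $\mu^j=\mathbb E[a^j\mid B]$. This decomposition is orthogonal, so both parts also have bounded covariance operators.

*Step 2 (mixed terms).* Expand $Z=\prod_j(\mu^j+\tilde a^j)$. Consider a term containing some $\mu^j$. Its $d$ sequences are mutually independent, because $\mu^j$ depends only on the indicators of $A_j$ and any $d-1$ groups are independent. The term is therefore centered, and its covariance operator is a tensor product of bounded operators.

*Step 3 (the pure term).* The term $\tilde Z(i)=\prod_j\tilde a^j(i_j)$ has conditional mean $\bar Z(i)$. By (C), $\operatorname{Cov}(\tilde Z(i),\tilde Z(i')\mid B)$ is a sum over partitions of the $2d$ factors, omitting the partition into the $i$-factors and the $i'$-factors.

Singletons contribute zero. When $d=3$, so do pairs from different groups. Hence every part of a contributing partition contains both an $i$-factor and an $i'$-factor. Summing over $i'$ part by part gives

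$$\sum_{i'}|\operatorname{Cov}(\tilde Z(i),\tilde Z(i')\mid B)|\le C\prod_j(1+\Lambda^j(i_j)).$$

The right side has bounded expectation by Hölder's inequality. Schur's test completes the proof. ∎

**Lemma 5.** *Let $y_N=\lfloor\sqrt{\omega N}\rfloor$. Uniformly over starts with $\operatorname{diam}t\le y_N$, the score $Q_N$ of (2) tends to $\gamma^2$ in probability.*

*Proof.* *Step 1 (row sums).* Put $z_n=\sum_{i:i_1=n}\bar Z(i)$. The expansion in Lemma 4, applied at fixed true times, shows that the conditional cumulant of the $d$ features has mean equal to their joint moment. If we condition only on the first lead, (R) therefore makes $z_n$ stationary and ergodic with mean $\gamma$. Its ordinary averages tend to $\gamma$ in $L^2$, and so do its harmonically weighted averages, by partial summation. Conditioning on the other leads preserves this.

We also need a truncation estimate. Let $\Delta_n$ be the largest discrepancy between $n$ and the current frame numbers of the other leads when lead 1 takes frame $n$. Then $\Delta_n=O_P(\sqrt{|n|}+\operatorname{diam}t)$. If $|i_j-n|>y$, then either $\Delta_n>y/2$ or frame $i_j$ is at least $y/2-1$ instants away. The moment bounds on $\Lambda^1$ and Lemma 1 give

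$$\Big\|\sum_{i:\ i_1=n,\ \max_j|i_j-n|>y}|\bar Z(i)|\Big\|_2\to0\quad\text{as}\quad\frac{y}{1+\sqrt{|n|}+\operatorname{diam}t}\to\infty .\tag{5}$$

*Step 2 (the signal).* Since $d\le3$, we have $\sum_u\psi(u)^2\le C\omega^2/H$. Put $\bar R(i)=\sum_u\psi(u)\bar Z(i-u)$. Lemma 4 gives

$$\mathbb E|R(i)-\bar R(i)|^2\le C\omega^2/H.\tag{6}$$

Also $|\bar R(0)|\le\sum_{N^{3/4}\le n\le N}\Lambda^1(-n)/(Hn)$. So $\|R(0)\|_2\le C$ for all starts. By Step 1 and (6), $R(0)\to\gamma$ in $L^2$ for each fixed choice of starts.

Write $\bar Z[s]$ and $R[s]$ for these quantities at the frames with true times $s$, setting $\bar Z[s]=0$ unless all are kept. With probability tending to $1$, the first $3N$ frames of lead 1 occupy at most $4N/p$ instants. On that event, bound the sum over $I$ by a sum over true times. Stationarity and Cauchy–Schwarz bound the expectation of $N^{-1}\sum_{i\in I}|\bar Z(i)||R(i)-\gamma|$ on the event by

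$$C\sum_{s:\ s_1=0}\|\bar Z[s]\|_2\,\big\|(R[s]-\gamma)\mathbf 1\{s\text{ kept}\}\big\|_2 .$$

This tends to zero by Lemma 1 and dominated convergence. Step 1 also gives $N^{-1}\sum_{i\in I}\bar Z(i)\to\gamma$. Hence

$$N^{-1}\sum_{i\in I}\bar Z(i)R(i)\to\gamma^2\quad\text{in probability.}\tag{7}$$

*Step 3 (the weights are small on average).* We claim that

$$\sum_{i\in I}\mathbb ER(i)^2=o(N^2).\tag{8}$$

Since $|I|\le C\omega^2N^2$, the contribution of $R-\bar R$ is $O(\omega^4N^2/H)=o(N^2)$ by (6).

For $\bar R$, fix $u_1=n$. By Young's inequality in the other coordinates, this part of $\bar R$ has squared $\ell^2(I)$ norm at most

$$C\omega^2n\,(Hn)^{-2}\sum_{2N<i_1\le3N}\Lambda^1(i_1-n)^2 .$$

Take expectations and square roots, and sum over $n\le N$. This gives $(\sum_{i\in I}\mathbb E\bar R(i)^2)^{1/2}\le C\omega N/H=o(N)$, proving (8).

*Step 4 (the noise).* Put $w=\lfloor N^{2/3}\rfloor$ and $n_v=2N+vw$. Cut $I$ into slabs $I_v=\{i\in I:n_v<i_1\le n_v+w\}$, and let

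$$\Sigma_v=\sum_{i\in I_v}(Z(i)-\bar Z(i))R(i).$$

All variables are polynomially bounded in $N$, so two simplifications have negligible cost. We use $\lfloor w/10\rfloor$-local versions of the features, also inside $\bar Z$. We discard the event that a lead frame numbered $0\le n\le4N$ is farther than $N^{0.6}$ from $t_1+n/p$.

Fix $v$, and put $n^*=n_v-2w$ and $t^*=t_1+n^*/p$. Let $\mathcal F$ be generated by $W$ before $t^*-2w$ and the times of the lead frames numbered up to $n^*$. The weights $R(i)$ for $i\in I_v$, and the sums $\Sigma_{v'}$ for $v'\le v-7$, use only frames numbered at most $n_v-5w$. Off the discarded event they therefore agree with $\mathcal F$-measurable variables.

The variables $Z(i)-\bar Z(i)$ for $i\in I_v$ depend only on the times of the frames numbered $n^*$, the later gaps of the leads, and $W$ after $t^*+w$. Those gaps, and the other sensors' indicators after $t^*+w$, are independent of $\mathcal F$. By (D), so is $V$ after $t^*+w$, up to negligible error.

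Lemma 4 thus applies conditionally on $\mathcal F$, with the frames numbered $n^*$ as new starts. Up to negligible errors, it gives

$$\mathbb E\Sigma_v^2\le C\sum_{i\in I_v}\mathbb ER(i)^2,\qquad \mathbb E[\Sigma_v\Sigma_{v'}]=0\quad(v'\le v-7).$$

By (8), $\mathbb E(\sum_v\Sigma_v)^2=o(N^2)$. Together with (7), this proves the lemma. ∎

### A.5 From a consistent test to a lock

**Lemma 6 (Amplification).** *Suppose tests on clips of length $5N$ from $A$ accept when $\operatorname{diam}t\le y_N$ and reject when $\operatorname{diam}t\ge C_0N$, with error tending to zero uniformly in $t$. Then $A$ has a lock. If the hypothesis holds for two laws with the same tests, one lock works for both.*

*Proof.* *Step 1 (construction).* Put $q=2|A|^2+4$ and $b=12q+2$. Fix $N$ large, recalling that $\sqrt N\ll y_N\ll N$. Set $n_k=5Nb^k$ and $r_k=y_Nb^k$. We build tests $\varphi_k$ on clips of length $n_k$. They should accept *near* starts, with $\operatorname{diam}t\le r_k$, and reject *far* starts, with $\operatorname{diam}t\ge C_0n_k$. Let $\eta_k$ be their worst error, and let $\varphi_0$ be the given test.

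Consider offsets $x\in\mathbb Z^A$ whose coordinates are multiples of $\lfloor pr_k/4\rfloor$ in $[-2r_{k+1},2r_{k+1}]$. Their number is bounded independently of $N$ and $k$. For each offset and each *slot* $v=1,\dots,q$, run $\varphi_k$ on the subclip starting after frame number $12vn_k+x_m$ of sensor $m$. The test $\varphi_{k+1}$ accepts if more than half of the slots contain an accepted offset.

*Step 2 (an error requires many errors).* Call the clocks *regular* if, for all $m$ and $n\le n_{k+1}$, frame $n$ of sensor $m$ lies within $r_k/8$ of $t_m+n/p$. This fails with probability at most $C\exp(-cr_k^2/n_k)$.

Assume regularity. If $t$ is near at level $k+1$, choose $x_m$ closest to $p(t_o-t_m)$ for a fixed sensor $o$. This offset gives near starts at level $k$ in every slot. If $t$ is far at level $k+1$, all subclips have far starts at level $k$. In either case, an error of $\varphi_{k+1}$ requires errors of $\varphi_k$ in at least $q/2$ slots.

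*Step 3 (two errors decouple).* Slot $v$ of sensor $m$ lies in the interval $t_m+(12v+[-2,2])\,n_k/p$. Say two slots *conflict* if an interval of one is within $n_k/p$ of an interval of the other. Each slot conflicts with at most $|A|^2$ others, so any $q/2$ slots contain two that do not conflict.

Fix one subtest in each of two such slots. Given regular clocks, their errors are independent up to $C\beta(n_k)$, by (D). The conditional error probability of the earlier subtest depends only on gaps that precede the later subclip. Given those gaps, the later subtest errs with probability at most $\eta_k$. A union bound gives

$$\eta_{k+1}\le C\eta_k^2+\delta_k,\qquad \delta_k=C\beta(n_k)+C\exp(-cr_k^2/n_k),$$

with constants independent of $N$ and $k$.

*Step 4 (iteration).* For large $N$, we have $\eta_0\le1/(2C)$ and $\delta_k\le1/(4C)$ for all $k$. Then $\eta_k\le1/(2C)$ for all $k$, and $\eta_k\to0$. Consequently $\eta_{k+1}\le o(1)\eta_k+\delta_k$. Since $\delta_k$ is negligible in $b^k$, so is $\eta_k$. Take $J_r=\varphi_k$ for the least $k$ with $r_k\ge r$. ∎

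### A.6 A locked group acts as one sensor

Number the sensors $1,\dots,|\mathcal M|$. Let $A$ have a lock and a lead $o$. Fix a nonempty $E\subseteq A$, probes $h^m$ for $m\in E$, an index $j\in\{1,2,3\}$, and a large integer $r$.

**Anchors.** Put $r_k=C_*^kr$. Let $G_k(t)$ be the set of tuples $u=(u_m)_{m\in A}$ of kept times such that $u_o=t$, $\operatorname{diam}u\le r_{k+1}$, and $J_{r_0},\dots,J_{r_k}$ all accept the clips starting after $u$.

Except with probability negligible in $r_k$, the test $J_{r_{k+1}}$ accepts all these tuples, and $J_{r_k}$ rejects all tuples with $u_o=t$ and diameter in $(r_{k+1},r_{k+2}]$. Hence

$$\Pr(G_{k+1}(t)\ne G_k(t))\ \text{ is negligible in }r_k,\text{ uniformly in }r.\tag{9}$$

So $G_k(t)$ almost surely stabilizes to a set $G(t)$. If the lead keeps frame $t$, this set is nonempty except with probability negligible in $r$, because tuples of diameter at most $r$ are accepted. Its lexicographically first element is the *anchor*.

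**The feature.** Put $D=jr^6$ and $L_m=mr^5$. For each $m\in E$, sum $h^m$ over the frames numbered $D-L_m,\dots,D+L_m$ after the anchor frame of sensor $m$. Let $a_t$ be the product of these sums, or $0$ if there is no anchor. Its *centered version* is $a_t-B^o_t\,\mathbb Ea_0/p$.

The delay $D$ separates the frames being measured from those that chose the anchor. The windows are nested, which will remove the effect of the anchor's timing error. For nonempty $P\subseteq E$, write $\ell_P=(2L_{\min P}+1)/p$.

**Lemma 7.**

*(i) The sequence $a$ is a feature bounded by a polynomial in $r$, and $\epsilon(n)$ is negligible uniformly over $n\ge r^7$. For fixed $r$, its values at the lead frames numbered $N/2$ to $4N$ can be computed from a clip of length $5N$ whose starts have diameter $o(N)$. The error probability is negligible in $N$.*

*(ii) Up to an error negligible in $r$,*

$$\mathbb Ea_0=p\sum_{\pi}\ \prod_{P\in\pi}\ell_P\,K_\lambda(h^m:m\in P),$$

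*where $\pi$ ranges over the partitions of $E$.*

*(iii) Let $A_1,\dots,A_d$ be locked groups eligible for a merge. There are such features on them whose centered versions satisfy the assumptions of A.4 with $\gamma\ne0$.*

*Proof.* *Step 1 (locality and computation).* For the $n$-local version, use $G_k$ with $r_k$ of order $\sqrt n$ and apply (9). All clips and windows involved lie in $[t-n,t+n]$ except with negligible probability.

To compute $a$, take $r_k$ of order $\sqrt N$. Among all tuples of delivered frames numbered at most $4.5N$ with the given lead frame, retain those accepted by $J_{r_0},\dots,J_{r_k}$. A union bound shows that this recovers $G_k(t)=G(t)$ for all required $t$, except with negligible probability. Lexicographic order is the same for frame numbers as for times. This proves (i).

*Step 2 (averaging over the drops).* From now on, equalities hold up to errors negligible in $r$. By (9), we may select the anchor from $G_0(t)$ using only $W$ on $[t-r^2,t+r^2]$. Let $X_m$ count the frames kept by sensor $m$ after its anchor frame and up to time $t+r^2$. Set $X=0$ if the selection fails. Put

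$$\alpha_x=\Pr(B^o_t=1,\ X=x\mid V).$$

There are polynomially many values $x$, and $\sum_x\alpha_x=p$. Each $\alpha_x$ depends only on $V$ within $r^2$ of $t$.

Given $X=x$, the windows are determined by the indicators after $t+r^2$. Let $u_m(s)$ be the probability that frame $s$ of sensor $m$ would fall in its window if it were kept. This event depends on indicators before $s$, whereas $h^m_s$ uses indicators from $s$ on. Therefore

$$\mathbb E[a_t\mid V]=\sum_x\alpha_x\prod_{m\in E}\xi_m,\qquad \xi_m=\sum_su_m(s)\,\mathbb E[h^m_s\mid V],\tag{10}$$

where $u_m$ and $\xi_m$ depend on $t$ and $x$.

We have $\sum_su_m(s)=(2L_m+1)/p$. By Chernoff bounds, $u_m(s)=1$ for $s$ within $L_m/p-r^4$ of $t+D/p$, and the mass of $u_m$ beyond distance $L_m/p+r^4$ is negligible. In particular, $\xi_m$ depends only on $V^m$ within $Cr^5$ of $t+D/p$.

*Step 3 (nested windows).* Expand $\operatorname{cum}(\xi_m:m\in P)$ multilinearly. By Lemma 1, only time tuples of diameter at most $r^4$ matter. If such a tuple meets the smallest window, the weights of all the larger windows equal $1$. Thus

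$$\operatorname{cum}(\xi_m:m\in P)=\ell_P\,K_\lambda(h^m:m\in P),$$

whatever $x$ is. By (D), $\alpha_x$ decouples from the $\xi_m$ in (10). Now (C) gives (ii).

*Step 4 (a minimal dependent set).* For (iii), choose a minimal set $E\subseteq\bigcup_jA_j$ whose parts $E_j=E\cap A_j$ are not mutually independent. All $d$ parts are nonempty, since any $d-1$ groups are independent.

Every proper subset of $E$ has mutually independent parts. Hence $\lambda_E$ is indecomposable, since a split into two independent proper subsets would make the $E_j$ mutually independent. Lemmas 2 and 3 provide probes with $K_\lambda(h^m:m\in E)\ne0$. On $A_j$, use the feature built from $E_j$ with delay $jr^6$, and let $a^j$ be its centered version.

Put $T_j=\prod_{m\in E_j}\xi_m-\mathbb E\prod_{m\in E_j}\xi_m$. The groups are independent given $V$, so (10) and Step 3 give

$$\mathbb E\prod_ja^j_{t_j}=\sum_{x^1,\dots,x^d}\mathbb E\prod_j\alpha^j_{x^j}T_j .$$

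*Step 5 (the anchors factor out).* We claim that

$$\mathbb E\prod_j\alpha^j_{x^j}T_j=\Big(\prod_j\mathbb E\alpha^j_{x^j}\Big)\,\mathbb E\prod_jT_j .$$

Let $e_j=t_j+jr^6/p$ be the window centers. If $\operatorname{diam}e\le r^{5.5}$, the times $t_j$ are at least $r^6/2$ from one another and from all the centers. The claim then follows from (D).

Otherwise, $[\max_j e_j-r^{5.5},\max_j e_j]$ contains an open interval of length $r^{5.5}/2$ with no center. To its right lie no anchors, and the windows of a nonempty proper subset of the groups. Those $T_j$ are independent and centered, so (D) makes both sides negligible.

*Step 6 (summation).* By minimality of $E$, the cumulant of the $\xi_m$ over any proper subset of $E$ that meets two groups vanishes. By (C) and the independence of any $d-1$ groups,

$$\mathbb E\prod_jT_j=\mathbb E\prod_{m\in E}\xi_m-\prod_j\mathbb E\prod_{m\in E_j}\xi_m=\operatorname{cum}(\xi_m:m\in E).$$

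Sum over $t_2,\dots,t_d$. Tuples of diameter above $r^8$ contribute negligibly by (i) and Lemma 1, so the accumulated errors remain negligible. As in Step 3, only the smallest window of each group matters, and summing over its position gives $\ell_{E_j}$. We obtain

$$K_\lambda(a^1,\dots,a^d)=p^d\Big(\prod_j\ell_{E_j}\Big)K_\lambda(h^m:m\in E)$$

up to a negligible error. This is nonzero for large $r$. ∎

### A.7 Theorem 1: the rule of three

*Proof.* Assume that $\lambda$ and $\lambda'$ are not separable. By (1), this remains true when $\lambda'$ is replaced by any of its shifts.

*Step 1 (a common lock identifies the law).* Suppose $U$ has a lock valid under both laws and $\lambda_U$ is indecomposable. We show that $\lambda'_U$ is a shift of $\lambda_U$.

Take any feature $a$ from A.6 on $U$. Its average over the lead frames numbered $N/2$ to $4N$ is computable by Lemma 7(i). The times of the first and last of these frames are within $N^{2/3}$ of their means except with negligible probability. By the moment bound in Lemma 1, the average is therefore within any fixed tolerance of $\mathbb Ea_0/p$, except with negligible probability. Since the laws are not separable, $\mathbb E_\lambda a_0=\mathbb E_{\lambda'}a_0$.

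Let $r\to\infty$ in Lemma 7(ii) and induct on $|E|$. This shows that the long-run cumulants of all probes on all $E\subseteq U$ agree under the two laws. Lemmas 3 and 2 give the claim.

*Step 2 (a merge creates a lock).* Let $A_1,\dots,A_d$ be locked groups eligible for a merge under $\lambda$, with union $U$. Put $\nu=\bigotimes_j\lambda_{A_j}$. Fix features from Lemma 7(iii). On a clip of length $5N$, accept if each group passes its own test $J_{y_N}$ and the computed score satisfies $Q_N>\gamma^2/2$.

If $\operatorname{diam}t\le y_N$, this test accepts with probability tending to $1$, by Lemmas 5 and 7(i).

Suppose instead that $\operatorname{diam}t\ge20N/p$. If the starts within some group have diameter at least $C_*y_N$, its lock rejects with high probability. Otherwise, some group starts at least $9N/p$ away from all the others. Clips last at most $6N/p$ except with negligible probability, so its clip decouples by (D). If $d=3$, the other two groups are independent.

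The whole clip thus has its law under $\nu$, up to $o(1)$. Under $\nu$ we may translate the groups separately to align their leads. Lemma 5 then gives $Q_N\to0$, since $\gamma=0$ under $\nu$. So the test rejects with probability tending to $1$, and Lemma 6 provides a lock of $U$.

We record two consequences.

(a) The laws $\lambda_U$ and $\nu$ are separable. Under $\nu$, a clip keeps its law when the groups are moved far apart. It is then negligibly close to a clip with far starts under $\lambda$, which the lock rejects. Under $\lambda$, the lock accepts equal starts.

(b) Suppose $\lambda'$ has the same marginals on the $A_j$, and the same merge is eligible under $\lambda'$. The rejection argument applies under both laws. So the test that accepts when either law's test accepts satisfies Lemma 6 for both, and $U$ has a common lock.

*Step 3 (the cascade).* Run the merging process for $\lambda$. We maintain three properties: each current group is indecomposable, each has a lock under $\lambda$, and, after a shift of $\lambda'$, the two laws agree on each group. Step 1 gives these properties for singletons.

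Consider the next merge, with union $U$. If $d=3$, the groups are also pairwise independent under $\lambda'$. Otherwise (a), applied to a pair that is dependent under $\lambda'$, would separate the laws. In either case the groups are not mutually independent under $\lambda'$, again by (a). So the merge is eligible under both laws, and (b) gives a common lock of $U$.

A split of $U$ into independent parts cannot divide any of the indecomposable groups. It cannot separate one group from the rest either, since the groups would then be mutually independent. Thus $\lambda_U$ is indecomposable, and Step 1 restores the three properties.

At the end, a shift of $\lambda'$ agrees with $\lambda$ on every class of $\Pi(\lambda)$. Every merge was also valid for $\lambda'$, so $\Pi(\lambda)$ refines $\Pi(\lambda')$. By symmetry, the partitions are equal. ∎

### A.8 Theorem 2: four clocks hide weak coupling

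*Proof.* *Step 1 (one sensor per class).* Replace each class $A$ by a single sensor that delivers the whole class frame whenever at least one member keeps it. Its keep probability is $1-\prod_{m\in A}(1-p_m)\in(0,1)$. The original recordings can be generated from these by the same random procedure under $\lambda$ and $\lambda^0$. By data processing, it suffices to treat the new sensors. Under $\lambda^0$, all their delivered frames are independent.

*Step 2 (the likelihood ratio).* Write the density of $V_0$ under $\lambda$, relative to $\lambda^0$, in its Hoeffding decomposition $1+\sum_Ef_E$. Here $E$ ranges over nonempty sets of classes, and $f_E$ depends only on the coordinates in $E$ and has mean zero in each. Then $\sum_E\|f_E\|_2^2=\chi(\lambda)$. Three-wise independence gives $f_E=0$ for $|E|\le3$.

Given the clocks, the density of the first $T$ delivered frames of all sensors is $\prod_t(1+\sum_Ef_E)$. At time $t$, the inner sum runs over the sets whose frames at that time are all among those observed. Expanding and averaging over the clocks gives the likelihood ratio

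$$\mathcal L_T=1+\sum_{k\ge1}\sum_{E_1,\dots,E_k}\mathcal L_{E_1,\dots,E_k},\qquad \mathcal L_{E_1,\dots,E_k}=\sum_{i^1,\dots,i^k}w(i^1,\dots,i^k)\prod_{l=1}^kf_{E_l}(Y_{i^l}).$$

Here $i^l$ lists one frame number for each class in $E_l$, and $Y_{i^l}$ denotes those frames. The weight $w$ is the probability that, for some $t_1<\dots<t_k$, the frames $i^l$ were all taken at time $t_l$.

Fix $E_1,\dots,E_k$. Frame numbers within a class increase with $l$, so an array with $w>0$ is determined by the set of frames it uses. Distinct arrays therefore give orthogonal terms, and

$$\|\mathcal L_{E_1,\dots,E_k}\|_2^2=\prod_l\|f_{E_l}\|_2^2\ \sum w^2 .$$

*Step 3 (counting coincidences).* The sum $\sum w^2$ is the expected number of arrays realized by both of two independent copies of the clocks. Suppose the first $l-1$ coincidences end at times $t$ and $t'$ in the two copies, and condition on the clocks up to those times. Let the next coincidence occur at times $t+n$ and $t'+n'$.

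For fixed $n$, the two clocks of one class in $E_l$ allow at most one value of $n'$. Given that value and the second copy, three further classes must each keep a prescribed number of their next $n$ frames. This has probability at most $Cn^{-3/2}$. By induction, $\sum w^2\le G^k$, where $G=C\sum_{n\ge1}n^{-3/2}<\infty$.

*Step 4 (summation).* Put $\Gamma=2^{|\mathcal M|+2}G$, taking the largest $G$ over all partitions of $\mathcal M$. Since $\sum_E\|f_E\|_2\le(2^{|\mathcal M|}\chi(\lambda))^{1/2}$, the triangle inequality gives

$$\|\mathcal L_T-1\|_2\le\sum_{k\ge1}\big(\Gamma\chi(\lambda)/4\big)^{k/2}\le\sqrt{\Gamma\chi(\lambda)}$$

when $\Gamma\chi(\lambda)<1$. The martingale $\mathcal L_T$ converges in $L^2$, which proves the divergence bound.

*Step 5 (the criterion).* The bound puts $P_\lambda$ at total variation distance less than $\frac12$ from $P_{\lambda^0}$. Two such laws with the same classes and class marginals have the same $\lambda^0$. Their recordings are therefore at distance less than $1$, and the laws are not separable.

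Conversely, if the two laws are not separable, Theorem 1 gives equal classes and agreement on each class up to a shift. Suppose that shift were nonconstant on a class. Both laws are memoryless, so the modalities with the smallest shift would be independent of the rest of the class. This contradicts the indecomposability of classes shown in A.7. Hence the class marginals are equal. ∎

## B Scope and Outlook

The results assume known keep probabilities and drops that are independent of the signal. Rapid mixing is stronger than the variance assumption used in [1]. The tests depend on the two laws being compared, and their constants can be very large, especially for three-way merges, where evidence first accumulates only logarithmically. The results concern identifiability, and we report no experiments.

Theorem 2 shows that no guarantee valid at every coupling strength can go beyond the classes. It does not locate the strength at which an interaction among four or more classes becomes detectable, and it covers only memoryless laws. That threshold, and a converse for laws with memory, remain open.
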